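# On a short proof that the method of successive averages converges to traffic equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

Mounce and Carey (2015) consider discrete route swapping with a continuous swap vector and a continuously differentiable Lyapunov function whose rate of descent obeys a cubic bound. Their main theorem states that feasible iterates approach equilibrium if the step lengths tend to zero and have a divergent sum. This paper gives a short, self-contained proof which does not need the cubic bound. A short step that ends at or above a given positive level of the Lyapunov function must have begun higher still. Following the iterates backwards therefore bounds the time at which that level can be attained. The same argument gives the fixed step length theorem. Convergence is to the set of equilibria, and an example shows that the hypotheses do not imply convergence to a single point.

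## 1 Introduction

Traffic assignment seeks route flows at which no traveller has a cheaper route available. Such flows are commonly computed by moving traffic between routes in steps of predetermined length. The method of successive averages (MSA) uses steps proportional to $1/n$. Powell and Sheffi (1982) proved convergence for square summable steps with a divergent sum and a twice continuously differentiable objective function. Mounce and Carey (2015, Theorem 5) need only one continuous derivative, and vanishing steps with a divergent sum, but they add a cubic bound on the rate of descent. Their theorem is reproved here without that bound.

Results of this kind are usually proved in one of two ways. The first compares the iterates with trajectories of a continuous system, as in Benaïm (1996), Benaïm et al. (2005) and Josz (2025). It is very general, but needs an approximation theorem for trajectories. The second is elementary and works forwards in time: the iterates are shown to come near equilibrium, and then to be unable to escape. Mounce and Carey follow this plan. The escape has to be excluded separately because, near equilibrium, a step may increase the objective function. The proof below removes that part of the argument. It tests each step at the point where it *ends*, so that the descent inequality supplies its own hypothesis for the preceding step.

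The ingredients have precedents. Derman and Sacks (1959) used recursions that bound each term by the larger of a threshold and a decreased previous term. Recursive inequalities whose decrement depends on the new term occur in Powell and Wiesnet (2021), and Neri and Powell (2022) study the wider family. Bounding a Lyapunov function by going backwards along a continuous trajectory is a familiar device. Hough (2026, Theorem 6) uses it, together with the theory of Benaïm et al. (2005), for the Frank–Wolfe method on monotone variational inequalities. His Lyapunov function need not be differentiable, and his result is not covered here. The contribution of this paper is to apply the backward argument directly to the iterates, so that neither trajectories nor an auxiliary result on sequences is needed.

Sections 2 and 3 give the setting. Section 4 contains the whole convergence proof, which uses only compactness and the mean value theorem. Section 5 shows that convergence to the equilibrium set is the correct conclusion.

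## 2 The steady state model

There are $N$ routes, partitioned into sets $R_k$ according to their origin-destination (OD) pair $k$. With demands $\rho_k>0$, the feasible route flow vectors form the compact convex set
$$D=\Big\{X\in\mathbb R_+^N:\ \sum_{r\in R_k}X_r=\rho_k\ \text{ for every } k\Big\}.$$
A *swap vector* is a map $\phi:D\to\mathbb R^N$. The equilibria of the system $dX/d\tau=\phi(X)$ form the set $E=\{X\in D:\phi(X)=0\}$.

**Definition 1.** *A Lyapunov function for $\phi$ is a continuously differentiable function $V:D\to[0,\infty)$ which vanishes exactly on $E$ and satisfies $\nabla V(X)\cdot\phi(X)<0$ for all $X\in D\setminus E$.*

Mounce and Carey assume that $\phi$ is continuous, that it has such a function $V$, and also that for some $\beta>0$
$$\nabla V(X)\cdot\phi(X)\le-\beta\|\phi(X)\|^3\qquad\text{for all }X\in D. \tag{1}$$

The rest of this section describes the principal example. It is needed only for the application in Corollary 1.

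Let $C(X)$ be a continuous route cost vector. A flow is a *user equilibrium* if every used route is a cheapest route for its OD pair. The costs are *monotone* if $(C(X)-C(Y))\cdot(X-Y)\ge0$ for all $X,Y\in D$. Write $r\sim s$ when routes $r$ and $s$ serve the same OD pair, $t_+=\max\{t,0\}$, and $u_r$ for the $r$th unit vector. With $f_{rs}=X_r(C_r(X)-C_s(X))_+$, the pairwise swap vector and objective function of Smith (1984) are
$$\phi(X)=\sum_{r\sim s}f_{rs}\,(u_s-u_r),\qquad V(X)=\sum_{r\sim s}X_r\,(C_r(X)-C_s(X))_+^2, \tag{2}$$
where the sums run over ordered pairs.

Let $\Delta>0$ bound all cost differences on $D$. The swap preserves OD totals and $\phi_r(X)\ge-N\Delta X_r$. Hence
$$X+\alpha\phi(X)\in D\qquad\text{for } X\in D \text{ and } 0\le\alpha\le 1/(N\Delta). \tag{3}$$

**Lemma 1 (Smith, 1984).** *Let $C$ be continuously differentiable and monotone, and define $\phi$ and $V$ by (2). Then $\phi$ is continuous, $E$ is the set of user equilibria, and $V$ is a Lyapunov function for $\phi$.*

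*Proof.* The function $t_+$ is continuous and $t_+^2$ is continuously differentiable, which gives the required regularity. At a user equilibrium every $f_{rs}$ vanishes, so $\phi=0$ and $V=0$. At any other point some $f_{rs}$ is positive, so $V>0$. It remains to show that $\nabla V\cdot\phi<0$ at such a point, which also gives $\phi\ne0$.

Let $J$ be the Jacobian of $C$, and put $g_r=\sum_{q:\,q\sim r}(C_r-C_q)_+^2$, so that $V=\sum_rX_rg_r$. The product rule gives
$$\nabla V\cdot\phi=\sum_r\phi_rg_r+2\sum_{r\sim s}f_{rs}\big((J\phi)_r-(J\phi)_s\big)=\sum_{r\sim s}f_{rs}(g_s-g_r)-2\,\phi\cdot J\phi .$$
Apply monotonicity to $X$ and $X+\alpha\phi(X)$, divide by $\alpha^2$ and let $\alpha\downarrow0$. This gives $\phi\cdot J\phi\ge0$. If $f_{rs}>0$ then $C_r>C_s$, so each term of $g_r$ is at least the corresponding term of $g_s$, with strict inequality for $q=s$. The last sum is therefore negative. $\square$

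## 3 The discrete processes

Return now to a general swap vector $\phi$. Given $X_0\in D$ and step lengths $\alpha_n>0$, the discrete process is
$$X_{n+1}=X_n+\alpha_n\phi(X_n). \tag{4}$$
As in Mounce and Carey (2015), the iterates are required to remain in $D$. Such a sequence will be called *feasible*. The step lengths will either be constant or satisfy
$$\alpha_n\to0,\qquad\sum_{n=0}^\infty\alpha_n=\infty, \tag{5}$$
as those of MSA do.

Nearness to equilibrium may be measured by $V$, by $\|\phi\|$ or by the distance to $E$. To cover all three, put
$$G(X)=V(X)+\|\phi(X)\|+\operatorname{dist}(X,E),$$
with the distance read as $\infty$ if $E$ is empty. Suppose that $\phi$ is continuous and $V$ is a Lyapunov function for it. For each $\eta>0$, the set $\{X\in D:G(X)\ge\eta\}$ is compact and $V$ is positive on it. Hence there is an $\epsilon>0$ such that
$$V(X)<\epsilon\quad\Longrightarrow\quad G(X)<\eta. \tag{6}$$

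## 4 Convergence of the discrete processes

Both convergence theorems are immediate from the following lemma.

**Lemma 2.** *Let $\phi$ be continuous, let $V$ be a Lyapunov function for $\phi$, and let $\epsilon>0$. There are constants $a>0$ and $T\ge0$ with the following property. If a feasible sequence (4) has $\alpha_i\le a$ for all $i\ge m$, then*
$$V(X_n)<\epsilon\qquad\text{whenever } n>m \text{ and }\ \alpha_m+\dots+\alpha_{n-1}>T.$$

*Proof.* The set $S=\{X\in D:V(X)\ge\epsilon\}$ is compact and contains no equilibrium, so $\nabla V\cdot\phi\le-2\delta$ on $S$ for some $\delta>0$. Let $M$ bound $\|\phi\|$ on $D$. By uniform continuity on $D\times D$, there is an $a>0$ such that $\nabla V(Z)\cdot\phi(X)\le-\delta$ whenever $Z,X\in D$ are both within distance $aM$ of the same point of $S$.

Suppose that $i\ge m$ and $X_{i+1}\in S$. The segment from $X_i$ to $X_{i+1}$ lies in $D$, within distance $aM$ of $X_{i+1}$. By the mean value theorem, for some $Z$ on this segment,
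$$V(X_i)=V(X_{i+1})-\alpha_i\nabla V(Z)\cdot\phi(X_i)\ \ge\ V(X_{i+1})+\delta\alpha_i. \tag{7}$$
In particular $X_i\in S$ as well. So if $X_n\in S$, then (7) holds in turn for $i=n-1,\dots,m$, and adding gives
$$\delta(\alpha_m+\dots+\alpha_{n-1})\le V(X_m)\le\max_DV.$$
Take $T=\delta^{-1}\max_DV$. $\square$

The first consequence is the fixed step length result, Theorem 4 of Mounce and Carey.

**Theorem 1.** *Let $\phi$ be continuous and let $V$ be a Lyapunov function for $\phi$. For every $\eta>0$ there are $a>0$ and $T\ge0$ such that every feasible sequence (4) with constant step length $\alpha\le a$ satisfies $G(X_n)<\eta$ for all $n>T/\alpha$.*

*Proof.* Choose $\epsilon$ as in (6) and apply Lemma 2 with $m=0$. $\square$

Thus the eventual distance from equilibrium has a bound which decreases to zero with the step length, uniformly over starting points. The second consequence is their main result, Theorem 5.

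**Theorem 2.** *Let $\phi$ be continuous and let $V$ be a Lyapunov function for $\phi$. Every feasible sequence (4) whose step lengths satisfy (5) converges to equilibrium, in the sense that*
$$V(X_n)\to0,\qquad\|\phi(X_n)\|\to0,\qquad\operatorname{dist}(X_n,E)\to0.$$
*In particular, if the equilibrium is unique then $X_n$ converges to it.*

*Proof.* Given $\eta>0$, choose $\epsilon$ as in (6), and $a$ and $T$ as in Lemma 2. By (5), $\alpha_i\le a$ from some index $m$ onwards, and $\alpha_m+\dots+\alpha_{n-1}>T$ for all large $n$. Hence $G(X_n)<\eta$ for all large $n$. $\square$

**Corollary 1.** *Let $C$ be continuously differentiable and monotone, and let $\phi$ be the pairwise swap vector in (2). If the step lengths satisfy (5) and are at most $1/(N\Delta)$, then from every $X_0\in D$ the iterates (4) converge to the set of user equilibria.*

*Proof.* The sequence is feasible by (3), and Lemma 1 supplies the other hypotheses of Theorem 2. $\square$

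It is worth setting out what has been saved. The shortest alternative argument known to me is the standard forward one, which has four parts:

1. A descent estimate is proved for steps that begin in $\{V\ge\epsilon/2\}$.
2. The estimate is summed, to show that the iterates reach $\{V<\epsilon/2\}$.
3. A second estimate shows that a short step from $\{V<\epsilon/2\}$ cannot reach $\{V\ge\epsilon\}$.
4. An induction with two cases combines the two estimates to keep all later iterates in $\{V<\epsilon\}$.

Lemma 2 has one level, one estimate and one sum. It has no case distinction, and it never examines a step that ends below the level $\epsilon$.

Mounce and Carey argue forwards with two thresholds on $\|\phi\|$, which is where they use (1). Their argument against escape bounds $\|\phi\|$ one step after an iterate falls below the lower threshold. Later iterates need further justification, since $\|\phi\|$ need not decrease when $V$ does. That issue does not arise in the backward argument, and (1) plays no part in it.

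## 5 Failure of convergence to a single equilibrium

The conclusion reached in the proof of Mounce and Carey's Theorem 5 is $\|\phi(X_n)\|\to0$, and this is contained in Theorem 2. One might ask whether their hypotheses also force $X_n$ to have a limit. They do not, even when $\phi$ is continuously differentiable.

**Theorem 3.** *There exist a feasible set $D$, a continuously differentiable swap vector $\phi$, a Lyapunov function $V$ satisfying (1), and a point $X_0\in D$ with the following property. For all step lengths $\alpha_n\in(0,1]$ satisfying (5), the sequence (4) is feasible and has a whole circle of limit points.*

*Proof.* Take two OD pairs, each with two routes and demand 4. Identify $X=(2+x,\,2-x,\,2+y,\,2-y)$ with $z=x+\mathrm iy$, so that $D$ becomes the square $|x|,|y|\le2$. This changes lengths only by a constant factor. Put
$$h(z)=(|z|^2-1)_+,\qquad V=h^2,\qquad\phi=h^2(\mathrm i-h)z.$$
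Both $V$ and $\phi$ are continuously differentiable and vanish exactly on the closed unit disc. Moreover
$$\nabla V\cdot\phi=-4h^4|z|^2,\qquad|\phi|^3=h^6(1+h^2)^{3/2}|z|^3.$$
So $V$ is a Lyapunov function, and (1) holds because $h$ and $|z|$ are bounded on $D$.

Let $z_0=\sqrt5/2$, $h_n=h(z_n)$ and $b_n=\alpha_nh_n^2$. Then $h_0=1/4$ and
$$z_{n+1}=(1-b_nh_n+\mathrm ib_n)\,z_n. \tag{8}$$
If $0<h_n\le1/4$, then $b_n\le1/16$, and taking squared moduli in (8) gives
$$|z_{n+1}|^2-1=h_n(1-\kappa_nb_n),\qquad\kappa_n=(1+h_n)\big(2-\alpha_nh_n(1+h_n^2)\big)\in[1,3].$$
By induction $0<h_{n+1}<h_n\le1/4$ for all $n$, so the sequence is feasible. Theorem 2 now gives $h_n\to0$, and hence $|z_n|\to1$. It follows that $\prod_n(1-\kappa_nb_n)=0$, which forces $\sum_nb_n=\infty$.

By (8), step $n$ increases the argument of $z_n$ by $\theta_n=\arctan\big(b_n/(1-b_nh_n)\big)$. Since $b_n\to0$ and $\theta_n/b_n\to1$, these positive angles tend to zero and have a divergent sum. Every point of the unit circle is therefore a limit point. $\square$

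This example concerns the general hypotheses of the theorem. It does not decide whether the particular swap vector (2) gives convergence to a single point when there are several equilibria.

## 6 Conclusion

For a continuous swap vector with a continuously differentiable Lyapunov function, both convergence theorems of Mounce and Carey follow by summing inequality (7) backwards along a feasible sequence. The proof needs no assumed rate of descent, no separate argument against escape, and no comparison with continuous trajectories. It applies to pairwise swapping with continuously differentiable monotone costs. Under the general hypotheses, convergence to the equilibrium set cannot be strengthened to convergence to a single equilibrium.
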